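# When Can Node Duplication Be Avoided? High-Multiplicity Divisible Pickup and Delivery on a Fixed Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-vehicle one-to-one pickup and delivery problem with divisible pickups and deliveries, $(PD)^3$, when the network and the number of request types are fixed. The capacity and the number of loads of each type are written in binary, so an instance is a constant number of integers. We ask whether there is an exact formulation that does not grow with the number of loads. If all loads have equal weight and the costs satisfy the strict triangle inequality, we construct an integer linear program of constant size. Neither assumption can be dropped unless P = NP. With unit weights, the problem is NP-hard on five fixed points with Manhattan distances. With weights in the input, it is PSPACE-complete on every three-location network with the strict triangle inequality, whereas two locations are known to be polynomial. For any two distinct fixed weights, such as 1 and 2, it is PSPACE-complete on one fixed one-way ring.

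**Keywords:** pickup and delivery problem • divisible pickups and deliveries • high multiplicity • integer linear program • computational complexity

## 1. Introduction

In the $(PD)^3$, one capacitated vehicle carries loads from their origins to their destinations. Many loads may share a location, locations may be visited repeatedly, and no load may be split or transshipped. The usual way to model repeated visits is to give each load its own copies of its two locations. Jargalsaikhan, Romeijnders, and Roodbergen (2021) avoid these copies by means of time-consistency constraints. Their formulation still has variables for every load, and it needs a parallel arc for every repeated traversal.

This leaves open whether a model can work at the scale of the locations at all. We examine the most favorable case. The network is fixed, the loads come in a fixed number of types, and the input lists how many loads of each type there are. For the traveling salesman problem with many visits, and for bin packing, the corresponding case is solvable in time polynomial in the logarithm of these numbers. We show that the $(PD)^3$ shares this property in one natural setting and loses it in the neighboring ones.

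Call a network *strict* if its costs satisfy the strict triangle inequality. Our results are the following. All concern a fixed network, a fixed number of types, and numbers in binary.

- For equal weights on any strict network, there is an exact integer linear program (ILP) whose numbers of variables and constraints depend only on the network (Theorem 1).
- For unit weights on a symmetric five-location network that is not strict, the problem is NP-hard (Theorem 2).
- For weights given in the input, the problem is PSPACE-complete on every strict three-location network. It remains hard with an additive error of $\mathrm{OPT}^{1-\delta}$, for any fixed $\delta\in(0,1)$ (Theorem 3).
- There is a one-way ring on which the problem is PSPACE-complete for any two distinct fixed weights (Theorem 4). Thus a circular bus line is easy if all passengers travel alone (Proposition 1), but can be PSPACE-complete if some travel as couples.

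In the last two cases, no exact mixed-integer linear formulation can be constructed in polynomial time unless NP = PSPACE.

Section 2 discusses related work. Section 3 defines the problem and derives the constant-size formulation. Section 4 contains the hardness results, and Section 5 lists limitations and open questions.

## 2. Literature Review

Three lines of work are relevant: models with repeated visits, high-multiplicity optimization, and hardness results for few integers.

Dror and Trudeau (1989) show that optimal split-delivery solutions have a sparse structure. Nagy et al. (2015) and Bruck and Iori (2017) treat divisible deliveries and pickups when every load starts or ends at the depot. For the one-to-one case, Psaraftis (2011) gives a dynamic program and Jargalsaikhan, Romeijnders, and Roodbergen (2021) give an arc-based ILP. Haddad et al. (2018) observe that optimal routes with split loads can be exponentially long. Zhao and Xiao (2026) study the approximability of the unit-weight problem with binary multiplicities, but the networks in their hardness results grow with the input.

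The many-visits traveling salesman problem is polynomial for a fixed number of cities (Cosmadakis and Papadimitriou 1984). Goemans and Rothvoss (2020) prove the same for bin packing with a fixed number of item types. This is the two-location case of our problem and the closest earlier result. Koutecký and Zink (2020) show that scheduling with six job types is NP-hard, but their instances list an unbounded number of machines. We know of no earlier hardness result for a routing problem whose instances consist of a constant number of integers. Table 1 summarizes the situation.

**Table 1.** Complexity for a Fixed Network and a Fixed Number of Types

| Network | Weights | Result | Reference |
|---|---|---|---|
| Two locations | Input | Polynomial | Goemans and Rothvoss (2020) |
| Any strict network | Equal | Constant-size ILP | Theorem 1 |
| Any one-way ring | Equal | Polynomial | Proposition 1 |
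| One five-location network | Equal | NP-hard | Theorem 2 |
| Any strict three-location network | Input | PSPACE-complete | Theorem 3 |
| One particular one-way ring | Two fixed values | PSPACE-complete | Theorem 4 |

Our NP-hardness proof starts from the quadratic congruences of Manders and Adleman (1978). That a few counters suffice for PSPACE-hardness is known in automata theory (Fearnley and Jurdziński 2015), even for a fixed vector addition system (Draghici, Haase, and Ryzhikov 2024). From that field we borrow the idea of forcing every loop to run to completion by prescribing the total number of iterations (see Czerwiński et al. 2021). Encoding a vector in the digits of a weight is standard (Karp 1972). Proposition 2 uses the midpoint argument of Lubin, Vielma, and Zadik (2022).

## 3. Problem Formulation

A *network* consists of a set $V$ of $n\ge2$ locations, a home location $h$ at which both depots lie, and positive integer costs $c_a$ on the set $A$ of ordered pairs of distinct locations. The costs satisfy the triangle inequality and need not be symmetric.

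The network is *strict* if $c_{uv}<c_{uw}+c_{wv}$ for all distinct $u,v,w$. Every network becomes strict when a positive charge per stop is added to its costs. A *one-way ring* has the shortest-path costs of a directed cycle with arcs of length one.

Each *type* $k\in K$ has an origin $o_k$, a destination $d_k\ne o_k$, a positive integer weight $q_k\le Q$, and a multiplicity $m_k\ge0$. There are $m=\sum_km_k$ *loads*. The network and the pairs $(o_k,d_k)$ are fixed. The integer capacity $Q$, the multiplicities and, unless stated otherwise, the weights form the input.

A *route* is a closed walk from $h$. Its visits are *stops* and its arc traversals are *legs*. A solution consists of a route and a *ride* for each load, that is, an interval of legs from a stop at its origin to a stop at its destination. No leg may carry weight more than $Q$. We write OPT for the minimum cost. The decision problem asks whether $\mathrm{OPT}\le B$ for a given budget $B$.

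A ride with an interior stop at its own origin or destination can always be shortened.

### 3.1. Basic Properties

Every solution satisfies

$$Q\cdot\text{cost}\ \ge\ \sum_{k\in K}m_kq_kc_{o_kd_k}.\tag{1}$$

Equality holds if and only if every leg carries weight exactly $Q$ and every ride is a shortest path. We call such a solution *perfect*.

**Lemma 1.** *Let $\gamma=1+\max_ac_a$. In a strict network, a walk with $\ell\ge2$ legs from $u$ to $v\neq u$ costs at least $c_{uv}+\ell/\gamma$.*

**Proof.** The walk either visits a third location or traverses $(u,v)$ twice. Hence its excess $e$ over $c_{uv}$ is at least 1. Also $e\ge\ell-(\gamma-1)$. Therefore $\gamma e\ge(\gamma-1)+e\ge\ell$. □

We use two known algorithms.

- Mixed-integer linear programs with a fixed number of integer variables are solvable in polynomial time (Lenstra 1983).
- Given a fixed number of rational polytopes and a target polytope, all in fixed dimension, one can decide in polynomial time whether some sum of integer points of the former lies in the target (Goemans and Rothvoss 2020). This includes bin packing with a fixed number of item types.

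**Proposition 1.** *The decision problem is in PSPACE. For a fixed number of types, it is polynomial on two locations, and on any fixed one-way ring if all weights are equal.*

**Proof.** A nondeterministic machine can guess the route one action at a time. It stores the location, the cost so far, and the numbers of loads of each type picked up and delivered. Membership follows from NPSPACE = PSPACE (Savitch 1970).

On two locations, all rides can be shortened to one leg. The number of round trips is then the larger of two bin packing optima.

On a ring with equal weights, we may assume unit weights and use binary search on the number $T$ of laps. Since interval graphs are perfect, the rides fit if and only if they can be assigned to $Q$ seats, each holding one load at a time.

Consider the digraph with an arc for each type and an idle arc for each arc of the ring. The use of one seat is a closed walk from $h$ of length $nT$ in this digraph. Its arc counts are the integer circulations of that length whose support is connected and contains $h$. For each of the constantly many supports, these are the integer points of a polytope. We add a coordinate equal to 1 to count seats and apply the algorithm of Goemans and Rothvoss. □

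### 3.2. Equal Weights on a Strict Network

In this subsection the network is strict and all weights equal $q$. Replacing $Q$ by $\lfloor Q/q\rfloor$, we assume that $q=1$. Let $D_a$ be the number of loads with origin–destination pair $a\in A$.

#### 3.2.1. The Structure of Optimal Solutions

A load, or its ride, is *direct* if the ride has one leg, and *indirect* otherwise. Let $\Phi$ be the sum, over all indirect loads, of the number of legs in their rides.

**Lemma 2.** *Every optimal solution has $\Phi\le C_1Q$, where $C_1=\gamma\sum_ac_a$.*

**Proof.** Let $x_a$ be the number of legs on arc $a$. Let $I_a$ be the number of indirect loads on these legs, summed over the legs. Let $J_a$ be the number of indirect loads with origin–destination pair $a$. Then $Qx_a\ge I_a+D_a-J_a$.

Since $I-J$ is balanced at every location, $x'=x+(J-I)/Q$ is a circulation with $x'\ge D/Q$. By Lemma 1, $c^\top x'\le c^\top x-\Phi/(\gamma Q)$.

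Adding 1 on every arc gives a circulation with values at least $\lfloor D_a/Q\rfloor+1$. By integrality of minimum-cost circulations, some integer circulation with these lower bounds costs at most $c^\top x'+\sum_ac_a$. It is positive on all arcs, so it is a route, and it can carry all loads directly. Optimality of $x$ gives $\Phi/(\gamma Q)\le\sum_ac_a$. □

**Lemma 3.** *There is a constant $C_2$, depending only on the network, such that every instance has an optimal solution of the following form.*

1. *The route arises from a closed walk from $h$ with at most $C_2$ legs, the skeleton, by inserting closed walks, the loops, at some of its stops.*
2. *No two loops have a location in common.*
3. *Each indirect ride is an interval of the skeleton together with the loops at its interior stops.*

**Proof.** Among the optimal solutions, first minimize $\Phi$. Subject to this, maximize $\Psi=\sum_\rho y_\rho^2$, where $\rho$ ranges over the distinct indirect rides and $y_\rho$ is the number of loads with ride $\rho$. Call such a solution *extremal*, and let $r$ be its number of distinct indirect rides.

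*Forming the loops.* Mark the first stop, the last stop, and both ends of every indirect ride. Consider a maximal block of consecutive unmarked stops. The part from its first stop to the last stop of the block at the same location becomes a loop, unless it has no legs. Repeat this on the rest of the block.

Each block leaves at most $n$ stops in the skeleton, so the skeleton has at most $(2r+1)(n+1)$ legs. Property 3 holds because loops contain no marked stop.

Suppose that loops $W$ and $W'$ share a location and carry $\mu\ge\mu'$ indirect loads, respectively. Cut out $W$ and insert it into $W'$ at the common location, keeping its direct loads on their legs. The legs of $W$ now carry $\mu'$ indirect loads, so the solution is feasible and $\Phi$ has not increased. By minimality, $\Phi$ is unchanged and no indirect load has become direct. The ends of the indirect rides are unchanged, and hence so is $\Psi$.

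Repeating this step gives an extremal solution with property 2. It remains to bound $r$ for this solution, and we may assume $r\ge1$.

*Rides per leg.* By minimality of $\Phi$, no indirect ride can be shortened. Thus distinct indirect rides with the same origin and destination share no leg. Every leg therefore lies in at most $n^2$ indirect rides.

*Rides with the same locations.* Call a leg *saturated* if it carries $Q$ indirect loads. By Lemma 2, at most $C_1$ legs are saturated, so at most $C_1n^2$ indirect rides contain such a leg.

No two of the remaining indirect rides visit the same sequence of locations. Otherwise, let $y_\rho\le y_{\rho'}$ for two such rides, and move one load from $\rho$ to $\rho'$. No leg then has more than $Q$ indirect loads. The room $Qx_a-I_a$ on every arc is unchanged, so the direct loads can be redistributed over the legs of their arcs. This preserves $\Phi$ and increases $\Psi$, a contradiction.

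*Counting.* There are at most $n$ loops, so at most $n^3$ indirect rides contain one. The others lie in the skeleton, which has at most $6rn$ legs. Their total length is thus at most $6rn^3$, and at most $r/2$ of them have $12n^3$ or more legs. Hence

$$r\le r/2+n^3+C_1n^2+n^{12n^3+1}.$$

This bounds $r$, and with it the length of the skeleton. □

#### 3.2.2. An ILP Formulation of Constant Size

If a loop carries $\mu$ indirect loads and traverses arc $a$ exactly $b_a$ times, it offers $(Q-\mu)b_a$ seats for direct loads on $a$. This product is the only nonlinearity left, and Lemma 2 allows us to remove it.

A *template* consists of

- a skeleton with at most $C_2$ legs;
- connected arc sets $A_1,\dots,A_p$ with no location in common, where each $A_i$ is assigned a skeleton stop $s_i$ at one of its locations;
- for each $a\in\bigcup_iA_i$, an integer $\ell_a\ge1$ with $-C_2\le\ell_a-\lceil D_a/Q\rceil\le C_1$.

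For an interval $\rho$ of the skeleton whose ends are at distinct locations, let $a(\rho)$ be this pair of locations. We associate the following ILP with the template:

$$
\begin{aligned}
\min\quad&c(\text{skeleton})+\sum_ac_ab_a\\
\text{s.t.}\quad&\sum_{\rho\ni t}y_\rho\le Q&&\text{for each skeleton leg }t,\\
&\mu_i=\sum_{\rho:\ s_i\text{ is interior to }\rho}y_\rho&&i=1,\dots,p,\\
&\sum_{\rho:\,a(\rho)=a}y_\rho+(Q-\mu_i)\ell_a\ge D_a,\quad b_a\ge\ell_a&&a\in A_i,\ i=1,\dots,p,\\
&\sum_{\rho:\,a(\rho)=a}y_\rho\ge D_a,\quad b_a=0&&a\notin\textstyle\bigcup_iA_i,\\
&b\text{ is a circulation},\quad b,y\ge0\text{ and integer}.
\end{aligned}
$$

**Theorem 1.** *For every fixed strict network and equal weights, one can construct in polynomial time an ILP with optimal value OPT whose numbers of variables and constraints depend only on the network. In particular, OPT can be computed in time polynomial in the length of the binary input.*

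**Proof.** Take a feasible solution for some template. On each $A_i$, the circulation $b$ is a closed walk, which we insert at $s_i$. The resulting route has enough seats for all loads, and its cost is the objective value.

Conversely, take a solution as in Lemma 3. Let $A_i$ be the arc set of its $i$th loop, and let $b_a$ count the traversals of $a$ within loops. Let $y$ count the loads that use skeleton legs. Put

$$\ell_a=\min\{b_a,\ \lceil D_a/Q\rceil+C_1\}.$$

At most $C_2Q$ loads use a skeleton leg, so $D_a\le C_2Q+Qb_a$. Hence $\ell_a$ lies in the allowed range.

If $\ell_a=b_a$, the demand constraint for $a\in A_i$ holds because the solution is feasible. Otherwise, Lemma 2 gives $\mu_i\ell_a\le\Phi\le C_1Q$, and so $(Q-\mu_i)\ell_a\ge D_a$. Thus OPT is the least optimal value over all templates.

The number of templates is bounded by a constant. We may impose $y_\rho\le Q$ and $b_a\le3\gamma m$, since serving the loads one by one costs at most $3\gamma m$. One binary selector per template and big-$M$ constraints then combine the programs into a single ILP of constant size. Lenstra's algorithm solves it in polynomial time. □

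## 4. Complexity Results

We now show that both assumptions of Theorem 1 matter. Section 4.1 drops strictness, Section 4.3 drops equal weights, and Section 4.4 treats two fixed weights on a ring.

### 4.1. Unit Weights on Five Locations

Consider the undirected cycle $0,1,2,3$ with the home $h$ attached to $0$. All five edges have length one, and costs are shortest-path distances. These are the Manhattan distances between the points $h=(-1,0)$, $(0,0)$, $(1,0)$, $(1,1)$, and $(0,1)$.

**Example 1.** Suppose that a full vehicle leaves $h$ with $\mu$ loads for location 1 and $Q-\mu$ loads for location 0, and then circles. One group of seats serves the pairs $(1,3)$ and $(3,1)$, and the other serves $(0,2)$ and $(2,0)$. The groups are never unloaded at the same stop, so $\mu$ cannot change before the vehicle returns home. In $t$ laps, it moves $\mu t$ loads from 1 to 3. The demands therefore constrain a product of two decisions.

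**Theorem 2.** *On this network, with unit weights and ten types, it is NP-hard to decide whether a perfect solution exists.*

**Proof.** Given positive integers $\alpha,\kappa,\omega$, it is NP-complete to decide whether $\xi^2\equiv\alpha\pmod\kappa$ has a solution with $0\le\xi\le\omega$ (Manders and Adleman 1978). Let $G$ be the largest integer with $G\le\omega^2$ and $G\equiv\alpha\pmod\kappa$. The question is then whether

$$\xi^2+\kappa\zeta=G\tag{2}$$

has a solution in nonnegative integers. We may assume $G\ge1$.

Choose an integer $X\ge10G(G+\kappa)$, and put

$$Q=3X,\qquad T=2X+2G,\qquad U=2XT+2X^2-2G.$$

The multiplicities are

$$
\begin{aligned}
&D_{h1}=D_{3h}=4X,&&D_{h3}=D_{1h}=2X-\kappa,&&D_{h0}=D_{0h}=3X+\kappa,\\
&D_{13}=U+4X,&&D_{31}=U+2X-\kappa,&&D_{02}=D_{20}=Q(T+3)-U-6X+\kappa.
\end{aligned}
$$

They are all positive, and the right-hand side of (1) equals $QB$ for $B=4T+18$.

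*From a solution of (2) to a perfect solution.* Let

$$(\mu_1,\mu_2,\mu_3)=(3X-\xi,\ X+\xi,\ 2X-\kappa),$$
$$(t_1,t_2,t_3)=(2X+G-\zeta+\xi,\ G-\zeta-\xi,\ 2\zeta).$$

Then $0<\mu_i\le Q$, $t_i\ge0$, $\sum t_i=T$, and $\sum\mu_it_i=U$.

The vehicle makes three excursions from $h$. Excursion $i$ makes $t_i+1$ laps as in Example 1, with groups of sizes $\mu_i$ and $Q-\mu_i$. At its last stop of each group, it fills that group with loads for $h$. The first two excursions follow the direction $0,1,2,3$, and the third follows the opposite direction. This serves exactly the stated demands at cost $B$.

*From a perfect solution to a solution of (2).* We may assume that all legs are edges of the graph. No shortest path has $h$ as an interior location, and $3Q$ loads originate at $h$. So there are exactly three excursions.

Call a load *odd* if both its ends lie in $\{h,1,3\}$. At a stop at 1 or 3, all odd loads on board are delivered, no other load is delivered, and only odd loads are picked up. Hence the number $\mu_i$ of odd loads is constant during excursion $i$.

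Loads $(h,1)$ and $(h,3)$ cannot leave $h$ together. The former need at least two excursions, because $4X>Q$. After renumbering,

$$\mu_1=2X+x,\qquad\mu_2=2X-x,\qquad\mu_3=2X-\kappa,\qquad0\le x\le X.$$

Since $\mu_i>0$, the stops of excursion $i$ in $\{1,3\}$ alternate between these two locations. Let $\ell_i$ be the number of moves between them. The excursion has $2(\ell_i+2)$ legs, so

$$\sum\ell_i=2T+3,\qquad\sum\mu_i\ell_i=D_{13}+D_{31}=2X(2T+3)+4X^2-4G-\kappa.\tag{3}$$

By the same argument as for departures, exactly one excursion brings odd loads home from 1, and it has $2X-\kappa$ of them. If it is not excursion 3, then $x=\kappa$ and all $\mu_i\le2X+\kappa$. Now (3) gives

$$4X^2-4G-\kappa\le\kappa(4X+4G+3),$$

which is false because $G,\kappa\le X/10$.

So all $\ell_i$ are odd, say $\ell_i=2t_i+1$. Then $\sum t_i=T$ and $\sum\mu_it_i=U$. With $y=t_1-t_2$ and $z=t_3$, we obtain

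$$xy-\kappa z=2X^2-2G,\qquad y+z\le T,\qquad y+z\text{ even}.$$

Write $x=X-\xi$ and $y=2X+\eta$, where $\xi\ge0$. Since $xy>2X^2-X$ and $0\le x\le X$, we have $\eta\ge0$. Also $\eta+z\le2G$. The equation becomes

$$X(2\xi-\eta)=2G-\xi\eta-\kappa z.$$

The right-hand side is less than $X$, so $2\xi\le\eta\le2G$. It is then also greater than $-2G(G+\kappa)>-X$. Hence $\eta=2\xi$ and $2\xi^2+\kappa z=2G$. Finally, $y$ is even, so $z$ is even, and $(\xi,z/2)$ solves (2). □

### 4.2. A Hard Iteration on One Integer

Both PSPACE-hardness proofs start from the following lemma.

**Lemma 4.** *There are an integer $\beta$, a set $R$ of integers in $(0,\beta/2)$, integers $u_r,w_r\ge0$ with $u_r+w_r<\beta$ for $r\in R$, and an element $r^*\in R$ with $(u_{r^*},w_{r^*})=(r^*,0)$, such that the following problem is PSPACE-hard.*

*The input is $L\ge2$ in unary and an integer $x_0$. Put $H=\beta^L$ and*

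$$f(\beta y+r)=y+u_r+w_r\beta^{L-1}\qquad(r\in R),\qquad x_{t+1}=f(x_t).$$

*It is promised that every $x_t$ lies in $(0,H)$ and has its last base-$\beta$ digit in $R$, and that an iterate with last digit $r^*$ equals $r^*$. The question is whether $x_t=r^*$ for some $t$.*

**Proof.** Take a deterministic polynomial-space Turing machine for a PSPACE-complete language. By the standard simulation with sweeps, we may assume that it has a circular tape of $L$ cells and moves one cell to the right in every step. We let it erase the tape before entering its accepting state, in which it writes blanks forever. A rejecting computation runs forever in another state.

Number the symbols $0,\dots,\alpha-1$, with 0 the blank, and number the states $1,\dots,\sigma$. Let $\beta=2\alpha(\sigma+1)$. Encode state $s$ and tape contents $a_0,\dots,a_{L-1}$, read from the head onward, as $\alpha s+\sum_ia_i\beta^i$.

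Let $R$ consist of the numbers $r=\alpha s+a$. If the machine then writes $a'$ and enters $s'$, put $u_r=\alpha s'$ and $w_r=a'$. The map $f$ performs one step of the machine. Let $r^*$ encode the accepting state with a blank. □

Since $r^*$ is a fixed point, in a yes-instance $x_t=r^*$ for all $t\ge H-1$.

### 4.3. Three Locations

**Theorem 3.** *There is a fixed list of origin–destination pairs on three locations with the following property. For every strict network on these locations and every fixed $\delta\in(0,1)$, it is PSPACE-hard to distinguish $\mathrm{OPT}\le B$ from $\mathrm{OPT}>B+B^{1-\delta}$, when the weights, the multiplicities, and $Q$ are given in binary. In particular, the decision problem is PSPACE-complete.*

Label the locations by $\mathbb Z_3$, with $h=0$. Arc $j$ is $(j,j+1)$, and a *lap* consists of arcs $0,1,2$. The idea is that loads that ride two legs pass a number from one leg to the next, and each lap applies $f$ to it.

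The multiplicities must be written down without knowing the iterates. We achieve this by running the iteration twice, with opposite signs.

#### 4.3.1. Registers

A *register* consists of two types with the same origin and destination, a plus type and a minus type. It has a *size* and a *vector* in $\mathbb Z^7$, whose basis we denote by $e_0,e_1,e_2,g_0,g_1,g_2,e_*$. Table 2 lists the registers. The registers $X_j$ hold the iterate, and the registers $U_j$ hold a clock.

**Table 2.** Registers

| Register | Origin, destination | Size | Vector |
|---|---|---|---|
| $X_j$, $j\in\mathbb Z_3$ | $j-1,\ j+1$ | $2H$ | $e_j$ |
| $U_j$, $j\in\mathbb Z_3$ | $j-1,\ j+1$ | $2H$ | $g_j$ |
| $X'_j$, $j=1,2$ | $j,\ j+1$ | $2H$ | $-e_j-e_{j+1}$ |
| $U'_j$, $j\in\mathbb Z_3$ | $j,\ j+1$ | $2H$ | $-g_j-g_{j+1}$ |
| $Y$ | $0,\ 1$ | $2H$ | $-\beta e_0-e_1$ |
| $Z_r$, $r\in R$ | $0,\ 1$ | $1$ | $z_r:=e_*-re_0-f(r)e_1$ |
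| $S$ | $0,\ 1$ | $1$ | $\sum_rz_r-2e_*$ |

A collection of $n^+$ plus loads and $n^-$ minus loads of a register is *complete* if $n^++n^-$ equals its size. Its *value* is $(n^+-n^-)/2$. This is an integer in $[-H,H]$ for size $2H$, and $\pm\frac12$ for size 1.

Let $I_j$ be the set of registers whose loads use arc $j$ when they travel in the direction of the laps. It consists of $X_j,X_{j+1},U_j,U_{j+1}$ and the registers from $j$ to $j+1$. Put $\tau_0=g_1$ and $\tau_1=\tau_2=0$.

Number the registers $0,\dots,p-1$, with sizes $s_i$ and vectors $v_i$, and let $s=\sum s_i$. Put $M=s\max_i\|v_i\|_\infty+3$. Let $\lambda:\mathbb Z^7\to\mathbb Z$ be the linear map that sends the basis vectors to $1,M,\dots,M^6$. Put

$$\Gamma=(s+2)\max_i|\lambda(v_i)|+1,\qquad G_i=\Gamma(M^p+M^i).$$

The two types of register $i$ have weights $G_i\pm\lambda(v_i)$. Finally, let

$$Q_j=\sum_{i\in I_j}s_iG_i+2\lambda(\tau_j).$$

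**Lemma 5.** *A collection of loads of registers in $I_j$ has total weight $Q_j$ if and only if every register in $I_j$ is complete and $\sum_{i\in I_j}\mathrm{value}_i\,v_i=\tau_j$.*

**Proof.** Sufficiency is immediate. For necessity, note that every load weighs at least $\Gamma M^p$, whereas $Q_j<\Gamma M^p(s+1)$. So there are at most $s$ loads.

Let $z=\sum_i(n_i^+-n_i^-)v_i-2\tau_j$. Then $\lambda(z)$ is a multiple of $\Gamma$ with $|\lambda(z)|<\Gamma$, so $\lambda(z)=0$. All entries of $z$ are less than $M$ in absolute value, so $z=0$.

What remains of the weight equation is

$$\sum_{i\in I_j}(n_i^++n_i^-)(M^p+M^i)=\sum_{i\in I_j}s_i(M^p+M^i).$$

Comparing the last $p$ digits in base $M$ shows that all registers are complete. □

We use the name of a register for its value. For $j=1,2$, the condition of Lemma 5 reads

$$X_j=X'_j=X_{j+1},\qquad U_j=U'_j=U_{j+1}.\tag{4}$$

For $j=0$, let $\varepsilon=2S\in\{-1,1\}$. Each $Z_r+S$ equals 0 or $\varepsilon$. The coordinate $e_*$ says that exactly one $r\in R$ has $Z_r+S=\varepsilon$. For this $r$, the other coordinates read

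$$X_0=\beta Y+\varepsilon r,\qquad X_1=Y+\varepsilon f(r),\qquad U_0=U'_0=U_1-1.\tag{5}$$

Suppose that $X_0=\sigma x_t$ with $\sigma=\pm1$. Since $R\subset(0,\beta/2)$, the first equation in (5) forces $\varepsilon=\sigma$ and forces $r$ to be the last digit of $x_t$. Hence

$$X_0=\sigma x_t\quad\Longrightarrow\quad X_1=\sigma x_{t+1}.\tag{6}$$

#### 4.3.2. The Reduction

Let $Q=2\max_jQ_j+1$. We add seven types.

- For each $j$, there is a *heavy* type from $j$ to $j+1$, of weight $Q-Q_j>Q/2$.
- For $\sigma=\pm1$, there is a *start* type from 0 to 1. It weighs as much as complete registers $X_0=\sigma x_0$ and $U_0=0$ together.
- For $\sigma=\pm1$, there is an *end* type from 2 to 0. It weighs as much as complete registers $X_0=\sigma r^*$ and $U_0=H$ together.

When applying Lemma 5, we treat a start or end load as the register loads that it replaces.

For $\sigma=\pm1$, define a *run* of $H$ laps as follows. Every leg carries one heavy load. Lap $t$ begins with $X_0=\sigma x_{t-1}$ and $U_0=t-1$, and all other values in this lap follow from (4) and (5). On the first leg of the run, the start load of sign $\sigma$ replaces $X_0$ and $U_0$. On its last leg, the end load of sign $\sigma$ replaces them.

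Every leg of the run then carries weight $Q$, except that the last one carries $Q+2\sigma\lambda(e_0)(r^*-x_H)$.

Let $\pi=c_{01}+c_{12}+c_{20}$, and let $N=(24\gamma\pi HQ)^{\lceil1/\delta\rceil}$. The loads of the instance are those of $N$ runs of each sign, and the budget is $B=2HN\pi$. The deviations on the last legs cancel, so in every case

$$\sum_{\text{loads}}\text{weight}\times\text{number of legs in the direction of the laps}=6HNQ.\tag{7}$$

The multiplicities do not depend on the iterates. Each register other than $U_j$ and $U'_j$ has opposite values at corresponding positions of the two runs. Each such pair of positions therefore uses $s_i$ plus loads and $s_i$ minus loads. For $U_j$ and $U'_j$, the multiplicities are sums of arithmetic progressions. So the instance can be computed in polynomial time.

**Proof of Theorem 3.** In a yes-instance, $x_H=r^*$. The runs then form a feasible solution of cost $B$.

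Now consider a solution of cost $B+\Delta$ in which no ride can be shortened. Call a leg *regular* if it is the entire ride of a heavy load, and let $I$ be the number of other legs. The rides of heavy loads share no leg, and their direct costs sum to $B$. By Lemma 1 and $c_a\ge1$, we have $I\le\gamma\Delta$. There are at least $6HN$ legs, of which at most $6HN$ are regular.

Call a load *regular* if it uses only regular legs. Such a load travels in the direction of the laps, for one or two legs. The other loads weigh at most $IQ$ in total. By (7), the regular loads place a total weight of at least $6HNQ-2IQ$ on the regular legs.

Call a leg *full* if it is regular and its regular loads weigh exactly $Q$. Since weights are integers, at most $I+2IQ\le3IQ$ legs are not full.

Suppose that $N\ge6IQ+2$. Then there are $12H$ consecutive full legs, and they contain $4H-1\ge3H+1$ consecutive laps. Lemma 5 applies to each of these legs. Within this stretch, a lap either ends with an end load and is followed by a start load, or passes its registers $X_0$ and $U_0$ unchanged to the next lap.

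The clock lies in $[-H,H]$ and rises by one in each lap. So one of the first $2H+1$ laps begins with a start load. For the same reason, an end load occurs within $H$ laps from there. By (4) and (6), the first such end load gives $\sigma x_t=\pm r^*$ for some $t$. Thus $x_t=r^*$, and we have a yes-instance.

In a no-instance, therefore, $N<6\gamma\Delta Q+2$. This yields

$$\Delta>\frac{N}{12\gamma Q}\ge2\pi HN^{1-\delta}\ge B^{1-\delta}.\qquad\square$$

### 4.4. Two Fixed Weights on a Ring

The preceding proof stores information in large weights. On a longer ring, any two distinct weights suffice.

**Theorem 4.** *There is a one-way ring with the following property. For any fixed positive integers $a<b$, the decision problem on this ring is PSPACE-complete for a fixed list of types whose weights all lie in $\{a,b\}$.*

#### 4.4.1. Prescribed Firing Counts

A *Petri net* has finitely many *places*, and a *marking* assigns a number of tokens to each place. A *transition* has a nonempty input multiset and an output multiset of places. It can fire if its input tokens are present, and it then replaces them by its output tokens. We call the net *conservative* if, for each transition, the two multisets have the same size.

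**Lemma 6.** *There is a fixed conservative Petri net for which the following problem is PSPACE-hard. Given an initial marking and numbers $n_j$ in binary, decide whether some firing sequence fires each transition $j$ exactly $n_j$ times.*

**Proof.** We reduce from Lemma 4. Let $J=\beta^{L-1}-1$, so that $H-1=\beta J+\beta-1$.

The places are $X_0,X_1,Y_0,Y_1,E,F,A$, and $A_r$ for $r\in R$. Initially, $X_1$ has $x_0$ tokens, $X_0$ has $H-1-x_0$ tokens, $A$ and $E$ have one token each, and the other places are empty. Table 3 lists the transitions, for $i\in\{0,1\}$ and $r\in R$.

**Table 3.** Transitions and Their Prescribed Counts

| Name | Input | Output | Count |
|---|---|---|---|
| divide$_i$ | $A+\beta X_i$ | $A+\beta Y_i$ | $\lvert R\rvert HJ$ |
| read$_r$ | $A+rX_1+(\beta-1-r)X_0$ | $A_r+(u_r+w_r)X_1+(\beta-1-u_r-w_r)X_0$ | $2H$ |
| return$_{r,i}$ | $A_r+\beta Y_i$ | $A_r+X_i+w_rX_1+(\beta-1-w_r)X_0$ | $HJ$ |
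| next$_r$ | $A_r$ | $A$ | $2H$ |
| open | $A_{r^*}+E$ | $A_{r^*}+F$ | $1$ |
| swap$_i$ | $F+X_i$ | $F+X_{1-i}$ | $Z_i$ |

Here $Z_1=Z+\max\{d,0\}$ and $Z_0=Z+\max\{-d,0\}$, where $Z=H(2H|R|+1)$ and $d$ is the net change of $X_1$ caused by all prescribed firings other than swaps.

For $0\le y\le J$, let *round* $(r,y)$ consist of the following firings:

1. divide$_1$, $y$ times, and divide$_0$, $J-y$ times;
2. read$_r$;
3. return$_{r,1}$, $y$ times, and return$_{r,0}$, $J-y$ times;
4. next$_r$.

The round can be executed when $A$ is marked, $X_1=\beta y+r$, and $X_0=H-1-X_1$. It ends with $X_1=y+w_rJ+u_r+w_r=f(\beta y+r)$.

*Suppose that some iterate equals $r^*$.* Execute the rounds for $x_0,x_1,\dots$ up to and including the first round with $r=r^*$, and fire open during this round. These are at most $H$ rounds.

From then on, swaps can set $X_1$ to any value between rounds. For each round $(r,y)$ executed so far, execute $(r,J-y)$. Then add pairs of rounds $(r,0)$ and $(r,J)$ until every $r$ has been read $2H$ times. Each pair fires divide$_i$ and return$_{r,i}$ exactly $J$ times for each $i$. So all counts other than those of the swaps are met.

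Next, restore $X_1=x_0$ by swaps. At most $Z$ swaps have now been fired, and swap$_1$ has been fired $d$ times more often than swap$_0$. The two remaining counts are thus equal and nonnegative, and we use them up by alternating swaps.

*Conversely, suppose that a firing sequence has the prescribed counts.* The places $X_0,X_1,Y_0,Y_1$ always hold $H-1$ tokens in total. The places $A$ and $A_r$ hold one token in total. Each read starts a period in which no divide can fire, so this period contains at most $J$ returns. There are $2H|R|$ reads and $2H|R|J$ returns, so every period contains exactly $J$ returns.

Hence, at each read, $Y_0+Y_1=\beta J$ and the read consumes all tokens on $X_0$ and $X_1$. At the end of each period, $Y_0$ and $Y_1$ are empty. It follows by induction that, until the first swap, the sequence performs the rounds for $x_0,x_1,\dots$, up to the order of the divides and of the returns.

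The transition open fires before any swap, and only after a read of $r^*$. So some iterate has last digit $r^*$, and it equals $r^*$. □

#### 4.4.2. From a Petri Net to a Ring

Dividing by their greatest common divisor, we may assume that $a$ and $b$ are coprime. Index the places of the net in Lemma 6 by $\mathbb Z_P$.

We construct a digraph whose nodes are the locations and whose arcs are the types. An arc is *fine* if its loads weigh $a$, and *coarse* if they weigh $b$. A token will correspond to a weight of $ab$.

*Tracks.* For each $p\in\mathbb Z_P$, there are a *place track* and a *clock track*, each with its own start and end node. A place track is a directed path. For $p\ne0$, clock track $p$ is a single arc. Clock track 0 consists of internally disjoint paths, one *courier* for each transition.

*Couplers.* Go through the transitions in a fixed order. For transition $j$, list its input places and then its output places, with repetitions. For each entry $p$ of this list, add a *coupler*:

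- append two new interior nodes $p',p''$ to place track $p$;
- append two new interior nodes $c',c''$ to courier $j$;
- add two *transfer arcs*, namely $(p',c')$ and $(p'',c'')$ for an input, or $(c',p')$ and $(c'',p'')$ for an output.

The transfer arcs and $(p',p'')$ are fine, and $(c',c'')$ is coarse. All other arcs of place tracks are coarse, and all other arcs of clock tracks are fine.

*Connections.* A *wrap arc* leads from the end of each track $p$ to the start of track $p+1$ of the same kind. *Initial arcs* lead from $h$ to the start of each place track and of clock track 0. *Final arcs* lead to $h$ from the end of each place track and of clock track $P-1$. These arcs are coarse for place tracks and fine for clock tracks.

The ring visits $h$, then all start nodes, then the couplers in the order of their creation, and finally all end nodes. Within a coupler, the nodes are ordered so that its arcs point forward. Thus only wrap arcs pass through $h$. The ring has a fixed number $n$ of locations and does not depend on $a$ or $b$.

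*Demands.* Let $\mu_0$ be the initial marking, let $|\mu_0|$ be its number of tokens, and let $N=\sum_jn_j$. Let $\mu_N$ be $\mu_0$ plus the net effect of all prescribed firings. Put

$$Q=ab|\mu_0|+a,\qquad T=PN,\qquad B=nT.$$

We prescribe the total weight of each type as follows.

- The initial arc into place track $p$ has $ab\,\mu_0(p)$. The wrap arc into it has $ab(N|\mu_0|-\mu_N(p))$. The final arc from place track $p-1$ has $ab\,\mu_N(p)$.
- The initial and final clock arcs have $a$. The wrap arc into clock track 0 has $a(N-1)$, and the other clock wrap arcs have $aN$.
- The first arc of courier $j$ has $an_j$.
- The first and second transfer arcs of a coupler of $j$ have $a(b-1)n_j$ and $an_j$ for an input. They have $an_j$ and $a(b-1)n_j$ for an output.
- The remaining totals follow from flow conservation along the tracks.

Conservation also holds at the end nodes and at $h$. Indeed, each place track ends with a total of $abN|\mu_0|$, and each clock track ends with $aN$, because the net is conservative. The initial arcs have a total of $Q$, and so do the final arcs.

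The totals thus form a circulation, so the same weight must cross every arc of the ring. At $h$, this weight is $P(abN|\mu_0|+aN)=TQ$. By (1), a solution of cost at most $B$ is perfect.

**Proof of Theorem 4.** *From a firing sequence to a perfect solution.* Number the laps $0,\dots,T-1$. In lap $t$, place track $p+t$ starts with $ab$ times the current number of tokens on place $p$. Clock track $t$ starts with weight $a$, and the other clock tracks are empty. Track indices are taken modulo $P$.

The $i$th firing takes place in lap $(i-1)P$. The weight $a$ then enters the courier of the transition fired. Each input coupler of this courier transfers $a(b-1)$ and then $a$. Each output coupler transfers $a$ and then $a(b-1)$. All other couplers transfer nothing.

All weights are nonnegative, because the transition can fire and inputs precede outputs. They are multiples of $a$ on fine arcs and multiples of $ab$ on coarse arcs. Initial arcs are used in the first lap, and final arcs in the last. The vehicle is always full.

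Each of the $N$ markings reached is rotated once through all place tracks. This contributes $ab|\mu_0|$ to each place wrap arc, except that the last rotation of $\mu_N$ uses the final arcs instead. The totals on the clock, courier, and transfer arcs are immediate. So all totals are as prescribed.

In particular, if a prescribed total is negative or is not a multiple of its load weight, then no firing sequence exists. In that case the reduction outputs a fixed no-instance.

*From a perfect solution to a firing sequence.* We may assume that the route stops at every location, so it consists of $T$ laps. The first leg takes all initial loads. Since the vehicle is always full, no final load is delivered before the last stop. At every intermediate stop, the weight unloaded equals the weight loaded.

Consider one coupler in one lap, with transfers $t'$ and $t''$. The place track is coarse before and after the coupler, so $b$ divides $t'+t''$. Both transfer arcs are fine, so $ab$ divides $t'+t''$.

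Hence the weight on a courier has the same residue modulo $b$ on all its fine arcs. Call the courier *active* in this lap if the residue is nonzero. In that case, the coarse arc $(c',c'')$ forces $t'>0$. So every coupler of an active courier transfers at least $ab$. The prescribed total for each coupler of $j$ is $ab\,n_j$, so courier $j$ is active in at most $n_j$ laps.

On the other hand, residues are preserved along the clock tracks. In each of the $N$ laps with $t\equiv0\pmod P$, clock track 0 therefore carries a weight congruent to $a\not\equiv0\pmod b$. Some courier is active in each of these laps.

Since $\sum_jn_j=N$, all these bounds are tight. Exactly one courier is active in each of these laps, and none is active in any other lap. Courier $j$ is active exactly $n_j$ times. Its couplers transfer exactly $ab$ when it is active, and nothing otherwise.

By induction, place track $p+t$ starts lap $t$ with $ab$ times the current number of tokens on $p$. Input couplers precede output couplers and weights are nonnegative, so the transition of each active courier can fire. The active couriers thus form the required firing sequence.

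Lemma 6 gives hardness, and Proposition 1 gives membership in PSPACE. □

### 4.5. Consequences for Formulations

By a *formulation* we mean an algorithm that runs in time polynomial in the length of the binary input and outputs a mixed-integer linear program with optimal value OPT.

**Corollary 1.**

1. *The instances of Theorem 2 have no formulation with a bounded number of integer variables, unless P = NP.*
2. *The instances of Theorems 3 and 4 have no formulation at all, unless NP = PSPACE.*
3. *In the setting of Theorem 3, and for any fixed $\delta\in(0,1)$, no lower bound computable in polynomial time is always at least $\mathrm{OPT}-\mathrm{OPT}^{1-\delta}$, unless P = PSPACE.*

**Proof.** Part 1 follows from Lenstra's algorithm. Part 2 holds because feasibility of mixed-integer linear programs is in NP. For part 3, apply Theorem 3 with $\delta/2$. Such a bound is at most $B$ in yes-instances. For large $B$, it exceeds $B$ in no-instances. □

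If the multiplicities enter a model only through its right-hand side, a version of part 1 holds without any complexity assumption.

**Proposition 2.** *Consider the five-location network with the ten unit-weight types of Theorem 2. For infinitely many $Q$, the following holds. Let $\mathcal C$ be a convex set such that, for all multiplicity vectors $D$ and integers $B$,*

$$\mathrm{OPT}\le B\iff(D,B,z,w)\in\mathcal C\ \text{ for some }z\in\mathbb Z^k\text{ and some real vector }w.$$

*Then $k\ge\frac18\log_2Q-O(1)$.*

**Proof.** For $J\ge1$, take $\kappa=16J^4+1$ and $X=20\kappa^2$ in the proof of Theorem 2. Then $Q=O(J^8)$. For $1\le G<\kappa$, the pair $(D,B)$ is an affine function of $G$, and $\mathrm{OPT}\le B$ holds if and only if $G$ is a square.

Consider $G_i=4(J^2+i)^2$ for $i=1,\dots,J$. If $2^k<J$, then two of these, $G_i$ and $G_j$, have vectors $z$ that agree modulo 2. By convexity, their mean must be a square. But this mean is $(2J^2+i+j)^2+(i-j)^2$, which lies strictly between two consecutive squares. □

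## 5. Discussion

For equal loads on a strict network, such as passengers flown between platforms with a charge for each landing, neither node copies nor an unbounded number of parallel arcs is needed. Outside this setting, the contents of the vehicle can act as a memory that links many consecutive legs. Ties in the triangle inequality let this memory multiply two decisions, and unequal weights let it simulate a polynomial-space computation.

Jargalsaikhan, Romeijnders, and Roodbergen (2021) propose the search for tight capacity-based cuts. Part 3 of Corollary 1 limits what such cuts can achieve in time polynomial in the size of the demand table.

Two limitations should be noted. First, the constant in Theorem 1 is very large, so the theorem is a structural result and not a practical model. Second, the hardness results rely on binary multiplicities. If the loads are listed one by one and the number of types is fixed, dynamic programming over the numbers of loads picked up and delivered takes polynomial time. Our results therefore do not conflict with formulations that are compact in the number of loads.

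Several questions remain open:

- Is the problem with equal weights polynomial on all networks with three or four locations?
- Is it in NP for equal weights on every fixed network?
- What is its complexity for a fixed set of distinct weights on a strict network?
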